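# Qualitative robustness and finite-sample bias of location functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much qualitative robustness is compatible with a small estimation bias. We consider location functionals on the real line and estimators which, uniformly over the finitely supported laws on $[-R,R]$, $R\ge1$, have mean absolute value $O(R)$ and bias $O(Re^{-\Omega(n)})$. Here $\Omega$ is a nondecreasing function of the sample size. Some qualitatively robust location functional has such estimators if and only if $\sum_n\sqrt{\Omega(n)}\,n^{-3/2}<\infty$. Thus the rate $\exp(-n/\log^an)$ is attainable for $a>2$ but not for $a=2$. If the series converges, the rate is attained by trimmed L-statistics with nonnegative weights. If $\Omega(n)/\sqrt n$ is nondecreasing, a truncated series determines the largest possible index of qualitative robustness, up to the value of a threshold constant. For translation equivariant functionals that have an unbiased estimator from $m$ observations, the largest index is exactly $\lceil m/2\rceil$.

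*Key words:* index of qualitative robustness, Hampel's theorem, bias reduction, L- and V-functionals, quasianalyticity, Bernstein polynomials

## 1 Introduction

Let $T$ be a real-valued statistical functional, and suppose that $T(\mu)$ is to be estimated by a statistic $\tau_n$ of $n$ independent real observations with law $\mu$. Two classical requirements are that the bias $\mathbb E_\mu[\tau_n]-T(\mu)$ be small, and that $T$ be qualitatively robust in the sense of Hampel [11]. Krätschmer, Schied and Zähle [18] turned the second requirement into a matter of degree. Their *index of qualitative robustness* is $1$ for the mean and $\infty$ for the median.

The two requirements rank these examples in opposite ways. The mean is estimated without bias, whereas the worst-case bias of the sample median over the laws on $[-1,1]$ does not even tend to zero. The index allows us to ask for the rate of exchange: *how robust can a functional be if it is to be estimated with a prescribed bias?* To our knowledge, this question has not been studied. It matters whenever many estimates are added up or averaged, because averaging does not reduce a common bias. An example is the aggregation of robust risk estimates of the kind proposed in [6].

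We answer the question for location functionals, by which we only mean that $T(\delta_x)=x$ for all $x$. We require that, for finitely supported laws on $[-R,R]$, the estimators have mean absolute value $O(R)$ and bias $O(Re^{-\Omega(n)})$, with $\Omega$ nondecreasing. The first condition holds for every estimator that stays between the smallest and the largest observation. The answer is given in terms of

$$
S_\Omega(r):=\sum_{n=1}^\infty\frac{\sqrt{\Omega(n)\wedge r}}{n^{3/2}},\qquad 1\le r\le\infty. \tag{1}
$$

Theorem 3.1 states that robustness in Hampel's sense is possible if and only if $S_\Omega(\infty)<\infty$. Hence the bias for a robust location functional can be almost exponentially small, but it cannot be of order $\exp(-n/\log^2n)$. The positive half needs no exotic procedures. By Theorem 3.2, every quantile and every trimmed mean has an arbitrarily small perturbation for which the rate is attained by convex combinations of central order statistics. These estimators are themselves qualitatively robust.

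Faster rates lead to the indices between those of the mean and the median. This range is not reached by law-invariant convex risk measures, whose index is at most one [19]. Theorem 4.1 shows that an index of at least $r$ is possible if $S_\Omega(r)<1/8$. If $\Omega(n)/\sqrt n$ is nondecreasing, it is impossible once $S_\Omega(r)$ exceeds a threshold that depends only on the constants in the two $O$-terms. Theorem 4.3 gives the exact answer for unbiased estimation of translation equivariant functionals.

Earlier work is discussed in Section 3.1, and the longer proofs are collected in the appendix.

## 2 Qualitative robustness and estimability

Let $\mathcal M_1$ be the set of Borel probability measures on $\mathbb R$, and $\mathcal F$ the subset of those with finite support. For $\lambda\ge0$ put $\psi_\lambda(x):=(1+|x|)^\lambda$, and let $\mathcal M_1^\lambda$ consist of the laws that integrate $\psi_\lambda$. As in [18], we equip this set with the metric

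$$
d_\lambda(\mu,\nu):=d_{\rm Proh}(\mu,\nu)+\Big|\int\psi_\lambda\,d\mu-\int\psi_\lambda\,d\nu\Big|.
$$

A *functional* is a map $T:\mathcal M\to\mathbb R$, where $\mathcal F\subset\mathcal M\subset\mathcal M_1$, whose plug-in estimators $T(\hat m_n)$ are Borel functions of the sample. Here $\hat m_n$ is the empirical measure. An *estimator* is any Borel function $\tau_n:\mathbb R^n\to\mathbb R$.

**Definition 2.1 (Index of qualitative robustness)** *A sequence $(\tau_n)$ is* $\lambda$-robust *at $\mu$ if $\mu\in\mathcal M\cap\mathcal M_1^\lambda$ and, for each $\varepsilon>0$, there exist $\delta>0$ and $n_0$ with*

$$
d_{\rm Proh}(\mu^n\circ\tau_n^{-1},\nu^n\circ\tau_n^{-1})\le\varepsilon
$$

*whenever $n\ge n_0$, $\nu\in\mathcal M\cap\mathcal M_1^\lambda$ and $d_\lambda(\mu,\nu)\le\delta$. We call $T$ $\lambda$-robust at $\mu$ if its plug-in estimators are, and set*

$$
\operatorname{iqr}(T,\mu):=\big(\inf\{\lambda\ge0:T\text{ is }\lambda\text{-robust at }\mu\}\big)^{-1}\in[0,\infty].
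$$

Hampel's notion is $0$-robustness. The index is that of [18, Remark 3.8], with the point $\mu$ made explicit. The corollaries in [18] restrict $\nu$ by bounds $\int\psi_{\lambda'}\,d\nu\le\kappa$, with arbitrary $\lambda'>\lambda$ and $\kappa$. This gives the same index when $\mu$ has all moments, since for large $\kappa$ such a bound holds on a $d_{\lambda'}$-ball around $\mu$.

**Definition 2.2 (Estimability)** *A* rate *is a nondecreasing function $\Omega:\mathbb N\to[0,\infty]$. For $A\ge1$, we say that $T$ is* $(A,\Omega)$-estimable *if there are estimators $\tau_n$ such that*

$$
\mathbb E_\nu|\tau_n|\le AR\qquad\text{and}\qquad|\mathbb E_\nu[\tau_n]-T(\nu)|\le ARe^{-\Omega(n)} \tag{2}
$$

*for all $n\in\mathbb N$, $R\ge1$ and $\nu\in\mathcal F$ supported in $[-R,R]$. If this holds for some $A$, then $T$ is* $\Omega$-estimable.

Suppose that $T$ is $\Omega$-estimable and $\Omega$ is unbounded. On the laws carried by a fixed finite set, $T$ is then a uniform limit of polynomials in the point masses, and hence continuous. So its plug-in estimators are weakly consistent at every $\nu\in\mathcal F$.

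We need the two halves of Hampel's theorem in the following form. The arguments are adapted from [18,19,20].

**Lemma 2.3**

(a) *If $\mathcal M\supset\mathcal M_1^\lambda$ and $T$ is $d_\lambda$-continuous at $\mu\in\mathcal M_1^\lambda$, then $T$ is $\lambda$-robust at $\mu$.*

(b) *Suppose that some sequence of estimators is $\lambda$-robust at some $\mu$ and weakly consistent for $T$ at every law in $\mathcal F$. Then there are $\nu\in\mathcal F$, $\gamma\in(0,1)$ and $B<\infty$ such that, for finitely many $x_i\in\mathbb R$ and $p_i\ge0$,*

$$
\sum_ip_i\psi_\lambda(x_i)\le\gamma\quad\Longrightarrow\quad\Big|T\Big(\nu+\sum_ip_i(\delta_{x_i}-\nu)\Big)\Big|\le B. \tag{3}
$$

**Proof** (a) Let $d_\lambda(\nu_j,\mu)\to0$ and $n_j\to\infty$, and let $\hat m^{(j)}$ be the empirical measure of $n_j$ observations from $\nu_j$. Chebyshev's inequality gives $\int f\,d\hat m^{(j)}\to\int f\,d\mu$ in probability for bounded continuous $f$. This extends to $f=\psi_\lambda$, because $\sup_j\int(\psi_\lambda-c)^+d\nu_j\to0$ as $c\to\infty$. Hence $d_\lambda(\hat m^{(j)},\mu)\to0$ and $T(\hat m^{(j)})\to T(\mu)$ in probability. This holds for all such sequences, including $\nu_j=\mu$, and so $T$ is $\lambda$-robust at $\mu$.

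(b) Take $\delta$ from Definition 2.1 with $\varepsilon=1/4$. If $\nu,\nu'\in\mathcal F$ are within distance $\delta$ of $\mu$, letting $n\to\infty$ gives $d_{\rm Proh}(\delta_{T(\nu)},\delta_{T(\nu')})\le1/2$. This means $|T(\nu)-T(\nu')|\le1/2$. By the strong law of large numbers, there is $\nu\in\mathcal F$ with $d_\lambda(\nu,\mu)\le\delta/2$. The law in (3) is within distance $(2+\int\psi_\lambda\,d\nu)\gamma$ of $\nu$, so it suffices to take $\gamma$ small. □

For the distribution function (df) $K$ of a law on $(0,1)$, the associated L-functional is

$$
\mathcal L_K(\mu)=\int_0^\infty\big(1-K(F_\mu(x))\big)\,dx-\int_{-\infty}^0K(F_\mu(x))\,dx, \tag{4}
$$

defined when both integrals are finite. It is a location functional. It is also monotone for the stochastic order and equivariant under increasing affine maps.

**Lemma 2.4** *Let $K$ be continuous.*

(a) *If $K(\alpha)=0$ and $K(1-\alpha)=1$ for some $\alpha>0$, then $\mathcal L_K$ is $0$-robust at every $\mu\in\mathcal M_1$.*

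(b) *If $K(p)+1-K(1-p)=O(p^r)$ as $p\downarrow0$ for some $r>0$, and $\lambda>1/r$, then $\mathcal L_K$ is $\lambda$-robust at every $\mu\in\mathcal M_1^\lambda$.*

**Proof** Along a weakly convergent sequence, the integrands in (4) converge almost everywhere. In case (a), tightness shows that they vanish outside a fixed compact set. In case (b), they are bounded by $C(1+|x|)^{-\lambda r}$ along a $d_\lambda$-convergent sequence, by Markov's inequality. Now apply dominated convergence and Lemma 2.3(a). □

## 3 The least bias of a robust location functional

### 3.1 Known results

The functionals with an unbiased estimator at a fixed sample size are the V-functionals (Halmos [10]). Bickel and Lehmann [4] ruled out unbiased estimation by using the polynomial dependence of expectations on a mixture parameter, and our necessity proofs start from the same fact. When no unbiased estimator exists, forcing the bias to zero at a fixed sample size can make the variance explode [8]. The trimmed L-moments of Elamir and Seheult [9] have unbiased estimators and resist a fixed number of outliers. A related conflict between unbiasedness and differential privacy is studied in [16].

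General methods of bias reduction yield polynomial rates whose order depends on the smoothness of the functional. See [14,17,24], and [1] for L-statistics. In the related problem of simulating one coin from another, polynomial rates are governed by Hölder smoothness [12] and exponential rates by analyticity [21].

The closest analytic result is a theorem of Beurling [3], stated in [5, Section 6.1]. Given $\Omega(n)\uparrow\infty$, consider the continuous functions on an interval that can be approximated within $e^{-\Omega(n)}$ by polynomials of degree $n$, for all $n$. A nonzero such function can vanish on a set of positive measure if and only if $\sum\Omega(n)/n^2<\infty$. For $\Omega(n)=n/\log^an$, the critical exponent is $a=1$. Beurling's polynomials are unconstrained, whereas ours are expectations of estimators satisfying the first bound in (2). We will see that this changes the test and moves the critical exponent to $a=2$.

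### 3.2 An integral test

**Theorem 3.1 (Integral test)** *For every rate $\Omega$, the following are equivalent.*

(i) $\sum_{n}\sqrt{\Omega(n)}\,n^{-3/2}<\infty$.

(ii) *Some $\Omega$-estimable location functional is $0$-robust at some law.*

*If $\Omega(n)/\sqrt n$ is nondecreasing, they are also equivalent to:*

(iii) *Some $\Omega$-estimable location functional has infinite index at some law.*

Section A.3 contains the proof. Note that the obstruction involves neither monotonicity nor equivariance. If the series diverges, $0$-robustness fails at every single law, including the normal law.

The implication (i)⇒(ii) holds in a much stronger form. We write $X_{(1)}\le\dots\le X_{(n)}$ for the order statistics.

**Theorem 3.2 (Nearly unbiased robust L-statistics)** *Let $\Omega$ be a rate with $S_\Omega(\infty)<\infty$. Let $0<\varepsilon<\beta\le1/2$, put $\alpha:=\beta-\varepsilon$, and let $K_0$ be the df of a law on $[\beta,1-\beta]$. Then there are a continuous df $K$ with*

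$$
K_0(p-\varepsilon)\le K(p)\le K_0(p+\varepsilon),\qquad p\in\mathbb R,
$$

*and statistics $\tau_n=\sum_ia_{n,i}X_{(i)}$ with the following properties.*

(a) *The weights are nonnegative, sum to one, and satisfy $\max_ia_{n,i}=O(1/n)$. The $\lfloor\alpha n\rfloor$ smallest and the $\lfloor\alpha n\rfloor$ largest observations have weight zero.*

(b) *The bounds (2) hold for $T=\mathcal L_K$ and some $A$. Moreover, for each $q\ge1$ there is $C_q<\infty$ such that*

$$
|\mathbb E_\mu[\tau_n]-\mathcal L_K(\mu)|\le C_q\,e^{-\Omega(n)}\int\big(F_\mu(x)\wedge(1-F_\mu(x))\big)^q\,dx
$$

*for all $n\ge q/\alpha$ and all $\mu$ for which the integral is finite.*

(c) *At every $\mu\in\mathcal M_1$, both $\mathcal L_K$ and $(\tau_n)$ are $0$-robust, and $(\tau_n)$ is weakly consistent for $\mathcal L_K$.*

The construction is given in Section A.2. If $\mu$ has a moment of some positive order, the integral in (b) is finite for large $q$, so the rate also holds at the Cauchy law. The small bias does not spoil the order of the variance. For data in $[-R,R]$, changing one observation changes $\tau_n$ by at most $2R\max_ia_{n,i}$, and the Efron–Stein inequality gives $\operatorname{Var}(\tau_n)=O(R^2/n)$.

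**Example 3.3** For $c>0$ and $0\le a\le4$, let

$$
\Omega_{a,c}(n):=\frac{cn}{(4+\log n)^a}. \tag{5}
$$

The series converges exactly when $a>2$. Taking $K_0$ to be a step function, we obtain for each $a>2$ a smoothed Value at Risk whose bias is $O(\exp(-n/\log^an))$. On the other hand, no $0$-robust location functional is $\Omega_{2,c}$-estimable, however small $c$ is. ◇

**Remark 3.4** The necessity of (i) uses robustness only through (3). It therefore also holds if the plug-in sequence is replaced by any sequence of estimators that is weakly consistent on $\mathcal F$, or if $T$ merely has a positive breakdown point at one finitely supported law.

Uniformity over $\nu$ in (2) is essential. With the midpoint convention, the sample median has an exponentially small bias at each fixed $\nu\in\mathcal F$. ◇

## 4 The largest index at a prescribed bias

### 4.1 General rates

When the series in Theorem 3.1 diverges, its speed of divergence measures how much robustness is left.

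**Theorem 4.1 (Index versus bias)** *Let $\Omega$ be a rate and $1\le r<\infty$.*

(a) *If $S_\Omega(r)<1/8$, then some $(12,\Omega)$-estimable L-functional is $\lambda$-robust at every $\mu\in\mathcal M_1^\lambda$, for every $\lambda>1/r$. In particular, its index is at least $r$ at every law with all moments.*

(b) *Let $\Omega(n)/\sqrt n$ be nondecreasing. If $T$ is an $(A,\Omega)$-estimable location functional and $\operatorname{iqr}(T,\mu)\ge r$ for some $\mu$, then*

$$
S_\Omega(r)\le C\big(1+\sqrt{\log A}\big),
$$

*where $C$ is an absolute constant.*

The two parts are proved in Sections A.2 and A.3, respectively. Part (b) is analogous to Bang's bound on the number of zeros of a quasianalytic function; see [22].

**Example 4.2** Fix $0\le a\le2$. Let $I_a(c)$ be the supremum of $\operatorname{iqr}(T,\mu)$ over all $(12,\Omega_{a,c})$-estimable location functionals $T$ and all $\mu$. Then, as $c\downarrow0$,

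$$
\log I_a(c)\asymp c^{-1/(2-a)}\quad(a<2),\qquad\qquad\log\log I_2(c)\asymp c^{-1/2}.
$$

In particular, the best index at the exponential rate $e^{-cn}$ lies between $\exp(C_1/\sqrt c)$ and $\exp(C_2/\sqrt c)$ for small $c$.

Indeed, $\Omega_{a,c}(n)/\sqrt n$ is nondecreasing, and $c\sqrt n/16\le\Omega_{a,c}(n)\le cn$. So the first $N$ with $\Omega_{a,c}(N)\ge r$ satisfies $\log N\asymp\log(r/c)$, uniformly for $r\ge1$ and small $c$. The terms $n\ge N$ contribute at most $3\sqrt c$ to (1). Hence $S_{\Omega_{a,c}}(r)$ is of order $\sqrt c\,(\log(r/c))^{1-a/2}$ for $a<2$, and of order $\sqrt c\,\log\log(r/c)$ for $a=2$. The claim now follows from Theorem 4.1. ◇

### 4.2 V-functionals

For a symmetric Borel kernel $g:\mathbb R^m\to\mathbb R$, let $\mathcal V_g(\mu):=\int g\,d\mu^m$ whenever $g$ is $\mu^m$-integrable. By symmetrization, $T$ has an unbiased estimator on $\mathcal F$ from $m$ observations if and only if it agrees on $\mathcal F$ with some $\mathcal V_g$.

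**Theorem 4.3 (Exactly unbiased estimation)** *Let $T=\mathcal V_g$ on $\mathcal F$.*

(a) *If $T$ is $\lambda$-robust at some law, then for some $C<\infty$*

$$
|g(x_1,\dots,x_m)|\le C\prod_{i=1}^m\psi_\lambda(x_i),\qquad x\in\mathbb R^m. \tag{6}
$$

*Conversely, if $g$ is continuous and satisfies (6), then $\mathcal V_g$ is $\lambda$-robust at every $\mu\in\mathcal M_1^\lambda$.*

(b) *If $T$ is translation equivariant on $\mathcal F$, then $\operatorname{iqr}(T,\mu)\le\lceil m/2\rceil$ for every $\mu$. At every law with all moments, equality holds for the expected median of $2\lceil m/2\rceil-1$ observations.*

**Proof** (a) The plug-in estimators are consistent on $\mathcal F$, so (3) holds. Fix $x\in\mathbb R^m$ and put $p_i:=\gamma u_i/(m\psi_\lambda(x_i))$ for $u\in[0,1]^m$. The value of $T$ in (3) is a polynomial in $u$ of degree at most $m$, bounded by $B$ on the cube. Its coefficients are therefore bounded independently of $x$. For $J\subset\{1,\dots,m\}$, the coefficient of $\prod_{i\in J}u_i$ is

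$$
\frac{m!}{(m-|J|)!}\,g_J(x)\prod_{i\in J}\frac{\gamma}{m\psi_\lambda(x_i)},\qquad g_J(x):=\int g\;d\Big(\bigotimes_{i\in J}(\delta_{x_i}-\nu)\otimes\nu^{m-|J|}\Big).
$$

Since $g=\sum_Jg_J$, we obtain (6). The same computation shows that a symmetric kernel is determined by its V-functional on $\mathcal F$.

For the converse, let $d_\lambda(\nu_j,\mu)\to0$. Then $\psi_\lambda\,d\nu_j\to\psi_\lambda\,d\mu$ weakly [18, Lemma 3.4], and the same holds for the $m$-fold products. The function $g/\prod_i\psi_\lambda(x_i)$ is bounded and continuous, so Lemma 2.3(a) applies.

(b) We adapt the usual argument for breakdown points [7]. Put $k:=\lceil m/2\rceil$. By uniqueness of the kernel, $g(x_1+R,\dots,x_m+R)=g(x)+R$. Apply this to the vector with $k$ entries $0$ and $m-k$ entries $-R$. If $T$ is $\lambda$-robust at some law, (6) gives $R\le2C(1+R)^{\lambda k}$ for all $R>0$, whence $\lambda\ge1/k$.

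The expected median of $2k-1\le m$ observations is $\mathcal L_K$ with $K(p)=\mathbb P[\mathrm{Bin}(2k-1,p)\ge k]$. Lemma 2.4(b) applies with $r=k$. □

The extremal functionals in (b) are the trimmed L-means of [9]. Theorem 4.3 thus gives an optimality property of these functionals among all translation equivariant V-functionals of the same degree.

## A Remaining proofs

### A.1 A second form of the series

For a rate $\Omega$ and $k\in\mathbb N_0$, put

$$
N_k:=\inf\{n:\Omega(n)\ge4^k\},\qquad y_k:=2^k/\sqrt{N_k},
$$

with $y_k=0$ if $N_k=\infty$. For $1\le r<\infty$ define $\ell$ by $4^\ell\le r<4^{\ell+1}$, and let $\ell=\infty$ if $r=\infty$. For every $k_0\in\mathbb N_0$,

$$
\frac12\sum_{k\le\ell}2^k\mathbb 1_{\{n\ge N_k\}}\le\sqrt{\Omega(n)\wedge r}\le2^{k_0+1}+\sum_{k_0<k\le\ell}2^{k+1}\mathbb 1_{\{n\ge N_k\}}.
$$

Since $2/\sqrt N\le\sum_{n\ge N}n^{-3/2}\le3/\sqrt N$, it follows that

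$$
\sum_{k\le\ell}y_k\;\le\;S_\Omega(r)\;\le\;6\cdot2^{k_0}+6\sum_{k_0<k\le\ell}y_k. \tag{A.1}
$$

Both directions of the proof use the variable $\theta$ given by $p=\sin^2\theta$. In this variable, $y_k$ is the width of a smoothing step in Section A.2. It also governs the distance over which smallness propagates in Section A.3. We write $b_{n,i}(p):=\binom nip^i(1-p)^{n-i}$.

### A.2 Proofs of Theorems 3.2 and 4.1(a)

A *scheme* of size $n$ is a vector $c$ with $0=c_0\le\dots\le c_n=1$. It is *$\alpha$-trimmed* if $c_i=0$ for $i\le\alpha n$ and $c_i=1$ for $i\ge(1-\alpha)n$. A scheme defines a statistic and a polynomial df on $[0,1]$,

$$
\tau_c:=\sum_{i=1}^n(c_i-c_{i-1})X_{(i)}=\int\big(\mathbb 1_{\{x>0\}}-c_{n\hat F_n(x)}\big)\,dx,\qquad K_c:=\sum_{i=0}^nc_ib_{n,i},
$$

where $\hat F_n$ is the empirical df. By Fubini's theorem, $\mathbb E_\mu[\tau_c]=\mathcal L_{K_c}(\mu)$. Whenever both L-functionals are defined at $\mu$, we therefore have

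$$
|\mathbb E_\mu[\tau_c]-\mathcal L_K(\mu)|\le\int|K_c-K|(F_\mu(x))\,dx. \tag{A.2}
$$

For laws on $[-R,R]$, the right-hand side is at most $2R\|K_c-K\|_\infty$.

Let $\xi_m$ have density proportional to $\cos^{2m}u$ on $(-\pi/2,\pi/2)$, and let $Z_{m,j}$ have the $\mathrm{Beta}(j+\frac12,m-j+\frac12)$ law. The identity below is the known link between de la Vallée Poussin means and Bernstein–Durrmeyer polynomials [2].

**Lemma A.1** *For $0\le w\le\pi/2$ we have $\mathbb P[|\xi_m|>w]\le e^{-mw^2}$. For bounded Borel $H$ on $[0,1]$,*

$$
\mathbb E\big[H(\sin^2(\theta-\xi_m))\big]=\sum_{j=0}^m\mathbb E[H(Z_{m,j})]\,b_{m,j}(\sin^2\theta).
$$

**Proof** For $0\le u\le\pi/2-w$ we have $\cos(w+u)\le\cos w\cos u$. So the probability is at most $\cos^{2m}w\le e^{-mw^2}$.

By periodicity, the left-hand side of the identity is a constant multiple of

$$
\int_{-\pi/2}^{\pi/2}H(\sin^2u)(\cos\theta\cos u+\sin\theta\sin u)^{2m}\,du.
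$$

Expand the power. The terms that are odd in $u$ integrate to zero. Substituting $z=\sin^2u$ in the others gives $\sum_j\kappa_j\mathbb E[H(Z_{m,j})]\,b_{m,j}(\sin^2\theta)$, with constants $\kappa_j$ independent of $H$ and $\theta$. Taking $H=1$ and using the linear independence of the $b_{m,j}$ shows that $\kappa_j=1$. □

We now use an infinite convolution, as in the classical construction of smooth functions with compact support [13, Section 1.3]. The factors are chosen so that any one of them can be replaced, up to a small error, by the noise of a binomial sample.

**Lemma A.2** *Let $K_0$ be the df of a law on $[\beta,1-\beta]$. Let $I\subset\mathbb N_0$ be nonempty, with $N_k<\infty$ for $k\in I$. Suppose that $w:=2\sum_{k\in I}y_k<\beta$, and let $0<\alpha\le\beta-w$. Put $\varepsilon_k:=\exp(-4^{k+1})$.*

*Then there is a continuous df $K$ with $K(\alpha)=0$, $K(1-\alpha)=1$ and $K_0(\cdot-w)\le K\le K_0(\cdot+w)$ that has the following property. For all $k\in I$ and $n\ge N_k$, some $\alpha$-trimmed scheme $c$ of size $n$ satisfies*

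$$
\|K_c-K\|_\infty\le3\varepsilon_k.
$$

*For $k\ne\min I$, the increments of this scheme are at most $L/n+4\varepsilon_k$, with $L$ independent of $k$ and $n$.*

**Proof** *Definition of $K$.* Let $U$ take values in $[0,\pi/2]$ and be such that $\sin^2U$ has df $K_0$. Since $\sin^2u\le u$, we have $\beta\le U\le\pi/2-\beta$. Let $\zeta_k$ have the law of $\xi_{N_k}$ conditioned on $|\xi_{N_k}|\le2y_k$. Take all these variables independent, and put

$$
V:=U+\sum_{k\in I}\zeta_k,\qquad V_k:=V-\zeta_k.
$$

Let $K$ and $K^{(k)}$ be the dfs of $\sin^2V$ and $\sin^2V_k$. As $\sin^2$ is $1$-Lipschitz, both variables are within $w$ of $\sin^2U$ and lie in $[\alpha,1-\alpha]$. Moreover, $V$ has a density. This gives the stated properties of $K$.

*Polynomial approximation.* Fix $k\in I$ and put $m:=N_k$. Since $2y_k<V_k<\pi/2-2y_k$, we have $K^{(k)}(\sin^2u)=\mathbb P[V_k\le u]$ for all $u\in[-2y_k,\pi/2+2y_k]$. Hence

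$$
K(\sin^2\theta)=\mathbb E\big[K^{(k)}(\sin^2(\theta-\zeta_k))\big],\qquad0\le\theta\le\pi/2.
$$

Replacing $\zeta_k$ by $\xi_m$ changes the right-hand side by at most $\mathbb P[|\xi_m|>2y_k]\le\varepsilon_k$. By Lemma A.1, the numbers $c_j':=\mathbb E[K^{(k)}(Z_{m,j})]$ therefore satisfy

$$
\Big\|\sum_jc_j'b_{m,j}-K\Big\|_\infty\le\varepsilon_k.
$$

They lie in $[0,1]$ and are nondecreasing, because $Z_{m,j}$ increases stochastically with $j$.

For $n\ge m$, let $J_i$ be the number of elements of $\{1,\dots,i\}$ in a uniform random $m$-subset of $\{1,\dots,n\}$. Put $c_i'':=\mathbb E[c'_{J_i}]$. These numbers are again nondecreasing. If $i$ is drawn independently from $\mathrm{Bin}(n,p)$, then $J_i$ has law $\mathrm{Bin}(m,p)$. So $\sum_ic_i''b_{n,i}=\sum_jc_j'b_{m,j}$.

*Trimming.* Since $K(\alpha)=0$, we have $\sum_ic_i''b_{n,i}(\alpha)\le\varepsilon_k$. A binomial law has a median between the floor and the ceiling of its mean [15], so $\mathbb P[\mathrm{Bin}(n,\alpha)\ge\lfloor\alpha n\rfloor]\ge1/2$. By monotonicity, $c_i''\le2\varepsilon_k$ for $i\le\alpha n$. Likewise, $c_i''\ge1-2\varepsilon_k$ for $i\ge(1-\alpha)n$. Replace these entries by $0$ and $1$, respectively. This gives an $\alpha$-trimmed scheme $c$ with $\|K_c-K\|_\infty\le3\varepsilon_k$.

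*Increments.* If $k\ne\min I$, the density of $V_k$ is bounded by the supremum of the density of $\zeta_{\min I}$. Since $\sin^2V_k\in[\alpha,1-\alpha]$, the function $K^{(k)}$ is Lipschitz with a constant $L$ independent of $k$. Monotone coupling gives

$$
c'_{j+1}-c_j'\le L\big(\mathbb E[Z_{m,j+1}]-\mathbb E[Z_{m,j}]\big)=L/(m+1).
$$

As $\mathbb E[J_{i+1}-J_i]=m/n$, we get $c''_{i+1}-c_i''\le L/n$. Trimming changes each entry by at most $2\varepsilon_k$. □

**Proof of Theorem 3.2** Replacing $\Omega(n)$ by $\Omega(n)\vee\log n$ preserves convergence of the series, so we may assume $\Omega(n)\ge\log n$. Then all $N_k$ are finite, and $N_k\to\infty$. By (A.1), there is $k_1$ with $2\sum_{k\ge k_1}y_k\le\varepsilon$. Apply Lemma A.2 with $I=\{k\ge k_1\}$.

For $N_k\le n<N_{k+1}$ with $k\ge k_1$, use the scheme of size $n$ belonging to $k$. For these $n$ we have $\varepsilon_k\le e^{-\Omega(n)}\le1/n$. For $n<N_{k_1}$, use the scheme of the sample median, which is $\alpha$-trimmed. Denote the resulting schemes, statistics and polynomials by $(c_{n,i})_i$, $\tau_n$ and $K_n$. Absorbing finitely many $n$ into the constant, we have for all $n$

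$$
\|K_n-K\|_\infty\le Ce^{-\Omega(n)},\qquad\max_i(c_{n,i}-c_{n,i-1})\le C/n. \tag{A.3}
$$

This proves (a) and, by (A.2), the first claim of (b).

For the second claim, let $p<\alpha$. The ratio $b_{n,i}(p)/b_{n,i}(\alpha)$ is nonincreasing in $i$. For $i>\alpha n$ it is therefore at most $\varrho^n$, where

$$
\varrho:=\Big(\frac p\alpha\Big)^\alpha\Big(\frac{1-p}{1-\alpha}\Big)^{1-\alpha}\le1\wedge2p^\alpha.
$$

Thus $K_n(p)\le2^{q/\alpha}p^qK_n(\alpha)$ for $n\ge q/\alpha$. Here $K(p)=0$ and $K_n(\alpha)\le Ce^{-\Omega(n)}$. The case $p>1-\alpha$ is symmetric, and on $[\alpha,1-\alpha]$ we use (A.3) directly. Altogether,

$$
|K_n(p)-K(p)|\le C_q\,e^{-\Omega(n)}\big(p\wedge(1-p)\big)^q,\qquad0\le p\le1.
$$

If the integral in (b) is finite, this shows that $\mathcal L_{K_n}(\mu)$ is defined, and (A.2) gives the claim.

For (c), Lemma 2.4(a) covers $\mathcal L_K$. By (A.3),

$$
|c_{n,i}-K_n(i/n)|\le\frac Cn\,\mathbb E|\mathrm{Bin}(n,i/n)-i|\le\frac C{\sqrt n},
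$$

so $\Delta_n:=\max_i|c_{n,i}-K(i/n)|\to0$. Furthermore,

$$
|\tau_n-\mathcal L_K(\hat m_n)|\le\Delta_n\cdot\operatorname{Leb}\{x:\alpha<\hat F_n(x)<1-\alpha\}.
$$

Let $\nu_j\to\mu$ weakly and $n_j\to\infty$. For $n_j$ observations from $\nu_j$, the last factor is bounded in probability by tightness. The proof of Lemma 2.3(a) now shows that $\tau_{n_j}\to\mathcal L_K(\mu)$ in probability. This gives both consistency and $0$-robustness. □

**Proof of Theorem 4.1(a)** We may set $\Omega(n)=\infty$ for all sufficiently large $n$ while keeping $S_\Omega(r)<1/8$. Then all $N_k$ are finite. By (A.1), Lemma A.2 applies with $I=\{0,\dots,\ell\}$, $K_0=\mathbb 1_{[1/2,\infty)}$, $\beta=1/2$ and $\alpha=1/4$. Let $c$ be its scheme for $k=\ell$ and $n=m:=N_\ell$. We show that $T:=\mathcal L_{K_c}$ has the required properties.

Since $y_\ell<1/8$, we have $m>64\cdot4^\ell>16r$. The scheme is $\frac14$-trimmed, so $K_c(p)+1-K_c(1-p)=O(p^r)$. Lemma 2.4(b) gives the asserted robustness.

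It remains to choose the estimators.

- For $n\ge m$, apply $\tau_c$ to the first $m$ observations. This estimator is unbiased.
- For $N_k\le n<N_{k+1}$ with $k<\ell$, use the scheme of size $n$ belonging to $k$. Its polynomial differs from $K_c$ by at most $3\varepsilon_k+3\varepsilon_\ell\le6e^{-\Omega(n)}$.
- For $n<N_0$, use any scheme. Its polynomial differs from $K_c$ by at most $1\le6e^{-\Omega(n)}$.

By (A.2), the bounds (2) hold with $A=12$. □

### A.3 Proofs of Theorems 4.1(b) and 3.1

Let $\Omega$ be unbounded, and let $T$ be an $(A,\Omega)$-estimable location functional that satisfies (3) for some $\lambda\ge0$. For $R\ge1$ so large that $\nu$ is supported in $[-R,R]$, put

$$
f_R(\theta):=\frac1{AR}\,T\big(\cos^2\theta\cdot\nu+\sin^2\theta\cdot\delta_R\big),\qquad\theta\in\mathbb R.
$$

This function is even and continuous. The location property and (3) give

$$
f_R(\pi/2)=\frac1A,\qquad\quad|f_R(\theta)|\le\frac BR\quad\text{for }|\theta|\le h_R:=\sqrt\gamma\,(2R)^{-\lambda/2}. \tag{A.4}
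$$

The next lemma is the only place where the first bound in (2) is used.

**Lemma A.3** *For each $R$ as above and each $n$, there is an entire function $G_n$ such that, for real $x$ and $y$,*

$$
|G_n(x)-f_R(x)|\le e^{-\Omega(n)},\qquad|G_n(x+\mathrm iy)|\le e^{2ny^2}.
$$

**Proof** Let $e_j$ be the expectation of $\tau_n/(AR)$ when a uniform random set of $j$ observations equals $R$ and the others are independent with law $\nu$. Define

$$
G_n(z):=\sum_{j=0}^ne_j\binom nj\sin^{2j}z\,\cos^{2(n-j)}z.
$$

For real $z$, this is the expectation of $\tau_n/(AR)$ under the mixture defining $f_R(z)$, which gives the first inequality. By (2), we also have $\sum_j|e_j|b_{n,j}(p)\le1$ for every $p\in[0,1]$. For $z=x+\mathrm iy$ we have $|\sin z|^2+|\cos z|^2=\cosh2y$. Taking $p=|\sin z|^2/\cosh2y$ yields $|G_n(z)|\le(\cosh2y)^n\le e^{2ny^2}$. □

Let $k_0$ be the least positive integer with $4^{k_0}>\log A$, so that $2^{k_0}\le2+2\sqrt{\log A}$. For $k\ge k_0$, put

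$$
t_k=t_k(R):=\sup\{t\ge0:|f_R|\le\exp(-4^k)\text{ on }[-t,t]\},
$$

with $\sup\emptyset=0$. These numbers are nonincreasing in $k$, and $t_{k_0}\le\pi/2$ by (A.4).

**Lemma A.4 (Propagation of smallness)** *For $k>k_0$ we have $t_{k-1}\ge t_k+(t_k\wedge y_k)/64$. Consequently,*

$$
\sum_{k>k_0}t_k\wedge y_k\le32\pi. \tag{A.5}
$$

**Proof** Assume $t:=t_k>0$, and put $s:=4^k\ge16$, $\rho:=t\wedge y_k$ and $G:=G_{N_k}$. By Lemma A.3, $|G|\le2e^{-s}$ on the segment $[t-\rho,t]$, and $|G|\le e^{2s}$ on the disc $|z-t|\le\rho$.

Slit the disc along this segment. The map $z\mapsto\sqrt{(z-t)/\rho}$ takes the slit disc to a half-disc. It shows that the harmonic measure of the circle, seen from $t+u\rho$, is $\omega=\frac4\pi\arctan\sqrt u$. For $0<u\le1/64$ we have $\omega<1/6$. The two-constants theorem (see [23]) gives

$$
|G(t+u\rho)|\le(2e^{-s})^{1-\omega}e^{2s\omega}\le2e^{-s/2}.
$$

Hence $|f_R|\le3e^{-s/2}\le e^{-s/4}$ on $[t,t+\rho/64]$. Since $f_R$ is even, the first claim follows. Summing over $k$ gives (A.5). □

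For $\lambda>0$ the interval in (A.4) shrinks to a point. To start the propagation in that case, we need bounds on derivatives.

**Lemma A.5** *Suppose that $\Omega(n)/\sqrt n$ is nondecreasing. Let $k\ge1$ and $s:=4^k$. Then $f_R\in C^s(\mathbb R)$ and*

$$
\|f_R^{(s)}\|_\infty\le s!\,(66/y_k)^s.
$$

**Proof** Since $\Omega(16n)\ge4\Omega(n)$, we have $N_{j+1}\le16N_j$ and $y_{j+1}\ge y_j/2$. On the real line,

$$
f_R=G_{N_k}+\sum_{j\ge k}D_j,\qquad D_j:=G_{N_{j+1}}-G_{N_j}.
$$

By Lemma A.3, $|D_j|\le2\exp(-4^j)$ on $\mathbb R$, and $|D_j|\le2\exp(32\cdot4^j)$ on the strip $|\operatorname{Im}z|\le y_j$. The three-lines theorem gives $|D_j|\le2\exp(-4^j/2)$ for $|\operatorname{Im}z|\le y_j/66$. Cauchy's estimate then shows that the series can be differentiated termwise any number of times. For $j=k+i$, it gives on $\mathbb R$

$$
\frac{|D_j^{(s)}|}{s!}\le2\Big(\frac{66}{y_k}\Big)^s\big(2^ie^{-4^i/2}\big)^s\le2\Big(\frac{66}{y_k}\Big)^se^{-s(i+1)/2}.
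$$

As $s\ge4$, these bounds sum to less than $\frac12(66/y_k)^s$. Finally, Cauchy's estimate on discs of radius $y_k$ gives $|G_{N_k}^{(s)}|/s!\le(e^2/y_k)^s<\frac12(66/y_k)^s$ on $\mathbb R$. □

**Proof of Theorem 4.1(b)** The case $\Omega\equiv0$ is trivial. Otherwise $\Omega$ is unbounded, so the plug-in estimators are consistent on $\mathcal F$. By assumption, $T$ is $\lambda$-robust at $\mu$ for some $\lambda\le2/r$. Property (3) persists when $\lambda$ is increased. So (A.4) holds with $\lambda=2/r$, and $1/R$ is a constant multiple of $h_R^r$.

Fix $k_0<k\le\ell$, so that $s:=4^k\le r$. Let $P_R$ be the Taylor polynomial of $f_R$ at $0$ of degree $s-1$. Lemma A.5 gives

$$
|f_R(\theta)-P_R(\theta)|\le(66|\theta|/y_k)^s. \tag{A.6}
$$

Together with (A.4), this shows that $|P_R|=O(h_R^s)$ on $[-h_R,h_R]$ as $R\to\infty$. Rescaling to $[-1,1]$, we see that the coefficient of $\theta^i$ in $P_R$ is $O(h_R^{s-i})$. Thus all coefficients of $P_R$ tend to zero. Using (A.6) again, we obtain for large $R$

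$$
\sup_{|\theta|\le y_k/200}|f_R(\theta)|\le o(1)+3^{-s}\le e^{-s}.
$$

So for one sufficiently large $R$ we have $t_k\ge y_k/200$ for all $k_0<k\le\ell$. Now (A.5) gives $\sum_{k_0<k\le\ell}y_k\le6400\pi$, and (A.1) yields

$$
S_\Omega(r)\le12\big(1+\sqrt{\log A}\big)+38400\pi.
$$

This proves the claim. □

**Proof of Theorem 3.1** The implication (i)⇒(ii) is contained in Theorem 3.2, and (ii)⇒(iii) is immediate. If $\Omega(n)/\sqrt n$ is nondecreasing, then (iii)⇒(i) follows by letting $r\uparrow\infty$ in Theorem 4.1(b).

It remains to prove (ii)⇒(i) for an arbitrary rate. This is trivial if $\Omega$ is bounded. Otherwise, Lemma 2.3(b) gives (A.4) with $\lambda=0$, so that $h_R=\sqrt\gamma$. Given an integer $k_2>k_0$, choose $R$ so large that $B/R\le\exp(-4^{k_2})$. Then $t_k\ge\sqrt\gamma$ for $k_0<k\le k_2$, and (A.5) gives

$$
\sum_{k_0<k\le k_2}\sqrt\gamma\wedge y_k\le32\pi.
$$

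Since $k_2$ is arbitrary, $\sum_ky_k<\infty$. By (A.1), $S_\Omega(\infty)<\infty$. □
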